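# A Quasi-Polynomial Normal Form for Aggregation in Probabilistic Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper characterises, up to quasi-polynomial factors, the aggregates that can be evaluated exactly over joins of tuple-independent tables. We allow any polynomial-time Boolean condition on a bag of values. The queries are connected, self-join-free joins of at least two tables that aggregate a non-join attribute. Assuming the non-uniform Exponential Time Hypothesis, a condition can be evaluated in quasi-polynomial time on a hierarchical query if and only if it is a linear combination of quasi-polynomially many PROD aggregates. Under the same assumption, the equality test of a commutative monoid is tractable in this sense if and only if polylogarithmically many adaptive COUNT queries determine the aggregate.

The main step is an unconditional decomposition theorem for commutative algebras. It also shows that, in characteristic zero, a homogeneous polynomial whose partial derivatives span a space of dimension $R$ has Waring rank $2^{O(\log^9R)}$.

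## 1. INTRODUCTION

We ask which aggregates admit efficient exact evaluation on probabilistic databases.

Fink, Han and Olteanu [8] model an aggregate as a commutative monoid and compute its distribution by convolutions along a decomposition tree. The cost depends on the sizes of the distributions, which they bound for MIN, MAX, COUNT and SUM of bounded numbers. This leaves open whether other aggregates, or other algorithms, give anything essentially new.

Earlier classifications fix the aggregate and vary the query. Ré and Suciu do so for the standard SQL aggregates [18], and Grohe et al. for answer counts under bag semantics [11]. Abiteboul et al. give algorithms for monoid aggregates on probabilistic XML [1]. Sen et al. define provenance for arbitrary aggregates, with specialised algorithms for COUNT, SUM, MIN and MAX [20]. Li et al. use generating functions and approximate ranking functions by sums of exponentials [15]. We let the aggregate vary and show that an exact version of this last device accounts for every tractable case, in the sense stated in the abstract.

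**EXAMPLE 1.** Consider bags $B$ of at most $N$ elements drawn from $N$ values. The indicator of $\mathrm{MAX}(B)\le c$ is a single product $\prod_{v\in B}w(v)$, where $w(v)=[v\le c]$. By interpolation, any condition on $\mathrm{COUNT}(B)$ is a linear combination of $N+1$ products $\theta^{|B|}$.

The condition "some value has a strict majority" is not computed by any small monoid. Indeed, two different sets of size $j\ge2$ are told apart by appending $j-1$ copies of a suitable value. But the condition is a sum of $N$ functions of two counts each, and hence a combination of $N(N+1)^2$ products.

In each case the probability of the condition is the same combination of the *expected values* of the products. On a hierarchical query, these are evaluations of one arithmetic formula. □

The contributions, in the order of the sections, are as follows.

- We show unconditionally that a condition whose Hankel matrix on bags of size at most $N$ has rank $r$ is a combination of $2^{O(\log^9(Nr))}$ products on those bags (Sections 3 and 4).
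- Under the non-uniform Exponential Time Hypothesis (ETH), we show that tractability forces quasi-polynomial rank (Section 5). This gives the normal form and classifies all pairs of a condition and a join query of the above kind (Section 6).
- For monoids we obtain a normal form without subtraction. A monoid has distributions of quasi-polynomial size if and only if polylogarithmically many adaptive COUNT queries determine its value (Section 7). Its tests are then disjoint unions of SUM tests with quasi-polynomially bounded weights.

The first item has a consequence in algebraic complexity. The dimension of partial derivatives [16] gives the standard lower bound on Waring rank. Bhargava and Tengse [3] discuss the open question of whether it also characterises Waring rank, and prove that it bounds the width of commutative branching programs. Corollary 1 answers the question up to a quasi-polynomial. It also gives Waring rank $2^{O(\log^9(rd))}$ for degree $d$ and border Waring rank $r$. The best bounds we know of were $d\cdot4^r$ [6] and $d\cdot r^{O(\sqrt r)}$ [21].

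We do not obtain a characterisation of polynomial time. We also do not classify aggregation over a single table, where COUNT DISTINCT is easy despite its exponential rank.

## 2. PRELIMINARIES

### 2.1 Conditions and Generating Polynomials

Logarithms are to base 2, and *quasi-polynomial* means $2^{(\log N)^{O(1)}}$. Values are strings.

**DEFINITION 1.** *A* condition *is a polynomial-time function $f(c,B)\in\{0,1\}$ of a parameter string $c$ and a bag $B$ of values, listed with repetitions. An* $N$-setting *consists of a parameter and $m\le N$ distinct values, all of length at most $N$.*

The typical condition is $[\mathrm{AGG}(B)\,\theta\,c]$. In a fixed setting, a bag is a vector $\alpha\in\mathbb N^m$, and we write $f(\alpha)$. Its *size* is $|\alpha|=\sum_i\alpha_i$, and its *support* is the number of its non-zero entries.

Let $\lambda$ be the linear functional on polynomials in $x_1,\dots,x_m$ with $\lambda(x^\alpha)=f(\alpha)$. Then $|\lambda(P)|\le\|P\|$, where $\|P\|$ is the sum of the moduli of the coefficients. A random bag has the *generating polynomial* $G=\sum_\alpha\Pr[\alpha]x^\alpha$, and it satisfies $f$ with probability $\lambda(G)$.

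We use the polarisation identity
$$|\alpha|!\,x^\alpha=\sum_{0\le\gamma\le\alpha}(-1)^{|\alpha-\gamma|}\prod_i\binom{\alpha_i}{\gamma_i}\Big(\sum_i\gamma_ix_i\Big)^{|\alpha|}.\tag{1}$$

### 2.2 Rank and Standard Bags

**DEFINITION 2.** *The* rank *$\mathrm{rk}_f(N)$ is the largest rank, over all $N$-settings, of the Hankel matrix $(f(\alpha+\beta))_{|\alpha|,|\beta|\le N}$. By convention it is at least 2.*

**EXAMPLE 2.** For COUNT DISTINCT $=m$, the submatrix indexed by sets is $[\alpha\cup\beta=\{1,\dots,m\}]$, which has rank $2^m$. For SUM $=2^m-1$ over the values $1,2,\dots,2^{m-1}$, that submatrix is a permutation matrix. □

Fix an $n$-setting. Polynomials $P,P'$ of degree at most $d\le n$ are *$d$-equivalent* if $\lambda((P-P')x^\beta)=0$ for all $|\beta|\le n-d$. Order bags by size and then lexicographically. A bag $\alpha$ of size at most $n$ is *standard* if $x^\alpha$ is not $|\alpha|$-equivalent to a combination of smaller monomials. The next argument is familiar from identity testing [10].

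**LEMMA 1.**

1. *Every polynomial of degree at most $d$ is $d$-equivalent to a combination of standard monomials of degree at most $d$.*
2. *If $P$ is a non-zero combination of standard monomials, then $\lambda(Px^\beta)\ne0$ for some $|\beta|\le n$.*
3. *Sub-bags of standard bags are standard. Standard bags have support at most $\log\mathrm{rk}_f(n)$.*

PROOF. Item 1 follows by induction along the order. If item 2 failed, the largest monomial of $P$ would not be standard. Multiplying an equivalence by a variable shows that multiples of non-standard monomials are non-standard. Finally, there are at most $\mathrm{rk}_f(n)$ standard bags by item 2, and a bag of support $k$ has at least $2^k$ sub-bags. □

### 2.3 Query Language and Hardness Assumption

A *join query* $Q$ is a connected conjunctive query without constants or repeated relation symbols. It has at least two atoms and a distinguished variable $v$ that occurs in exactly one atom. Its answer is the bag of values of $v$ over all satisfying assignments. It is *hierarchical* if, for any two variables, the sets of atoms containing them are disjoint or nested.

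The problem $\mathrm{PQE}(Q,f)$ takes a parameter $c$ and a tuple-independent database with rational probabilities. It asks for the probability that the answer satisfies $f(c,\cdot)$. The problem $\mathrm{IND}(f)$ asks the same for the bag of non-null outcomes of a list of independent random values with explicit rational distributions.

*Non-uniform ETH* states that, for some $\delta>0$ and all large $n$, circuits deciding 3-SAT with at most $n$ clauses have size at least $2^{\delta n}$ (cf. [13]). By the usual linear-size reduction, we may assume that each variable occurs at most three times.

## 3. PRODUCT FORMS: A REPRESENTATION OF AGGREGATES

**DEFINITION 3.** *A* product form *of length $s$ for $f$ in an $N$-setting is an identity*
$$f(c,B)=\sum_{j=1}^s\gamma_j\prod_{v\in B}w_j(v)\qquad\text{for all }|B|\le N,$$
*with rational $\gamma_j$ and $w_j(v)$. Let $\mathrm{len}_f(N)$ be the least length that suffices in every $N$-setting.*

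A product form gives $\lambda(G)=\sum_j\gamma_jG(w_j)$ whenever $\deg G\le N$. Each product has a Hankel matrix of rank at most one, so $\mathrm{rk}_f(N)\le\max(2,\mathrm{len}_f(2N))$. The converse is our main technical result.

**THEOREM 1 (SUCCINCTNESS).** *Every condition satisfies $\mathrm{len}_f(N)\le2^{O(\log^9(N\,\mathrm{rk}_f(N)))}$.*

This is an existence statement: we bound neither the bit length of the weights nor the time to find them. It follows from a theorem on algebras, proved in Section 4.

**THEOREM 2 (DECOMPOSITION).** *Let $\mathbb K$ be a field of characteristic zero. Let $A=\mathbb K\oplus\mathfrak m$ be a commutative algebra of dimension $R\ge2$, where $\mathfrak m$ is a nilpotent ideal. For every linear map $\Lambda:A\to\mathbb K$ and every $d\ge1$, there are $2^{O(\log^9R)}$ scalars $\gamma_j$ and linear maps $\xi_j:\mathfrak m\to\mathbb K$ such that*
$$\Lambda(a^d)=\sum_j\gamma_j\,\xi_j(a)^d\qquad\text{for all }a\in\mathfrak m.$$

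PROOF OF THEOREM 1. Fix an $N$-setting in which some bag of size at most $N$ satisfies $f$. Define $\Lambda$ on $\mathbb Q[x_0,\dots,x_m]$ by $\Lambda(x_0^{N-|\alpha|}x^\alpha)=f(\alpha)$ in degree $N$, and by zero in other degrees. Let $A$ be the quotient by the ideal $\{g:\Lambda(gh)=0\text{ for all }h\}$.

The algebra $A$ is graded and vanishes above degree $N$. The dimension of each graded piece is the rank of a submatrix of the Hankel matrix. Hence $2\le\dim A\le(N+1)\mathrm{rk}_f(N)$.

Apply Theorem 2 with $d=N$ and $a=\sum_it_ix_i$. Comparing coefficients in the $t_i$ gives
$$f(\alpha)=\sum_j\gamma_j\,\xi_j(x_0)^{N-|\alpha|}\prod_{i\ge1}\xi_j(x_i)^{\alpha_i}.$$
A term with $\xi_j(x_0)\neq0$ is a product as in Definition 3. Any other term is such a product times $[|\alpha|=N]$, and so is a combination of $N+1$ products. □

The *Waring rank* of a homogeneous polynomial of degree $d$ is the least number of $d$-th powers of linear forms whose span contains it. Over $\mathbb C$, its *border Waring rank* is at most $r$ if it is a limit of polynomials of Waring rank at most $r$.

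**COROLLARY 1.** *Let $F\ne0$ be homogeneous of degree $d\ge1$ in characteristic zero. If its partial derivatives of all orders, including $F$, span a space of dimension $R$, then its Waring rank is $2^{O(\log^9R)}$. Over $\mathbb C$, border Waring rank $r$ implies Waring rank $2^{O(\log^9(2rd))}$.*

PROOF. Let $A$ be the algebra of differential operators with constant coefficients, modulo those that annihilate $F$. It has dimension $R$. Let $\Lambda(g)$ be the constant term of $gF$. Then $\Lambda((\sum_it_i\partial_i)^d)=d!\,F(t)$, and Theorem 2 applies.

For a sum of $r$ powers, the derivatives of each order span at most $r$ dimensions. This property is preserved under limits, so $R\le r(d+1)$. □

## 4. NORMAL FORM I: DECOMPOSING POWERS IN AN ALGEBRA

This section proves Theorem 2. Put $L=\lfloor\log R\rfloor+1$. Since $\mathfrak m^R=0$, we may assume $d<R$.

If $L$ elements generated $A$, interpolation in $L$ variables would suffice. In general, we find elements $g$ for which $gA$ lies in a subalgebra with $L$ generators, up to a smaller ideal. Each copy of $g$ in a product lets us move one more factor into that subalgebra. When the copies run out, the product has entered a deeper ideal, and this happens only $O(L^6)$ times.

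**Denominators.** Let $\mathfrak b\subseteq\mathfrak m$ be an ideal. Call $g\in A$ a *denominator modulo* $\mathfrak b$ if $gA\subseteq\mathbb K[S]+\mathfrak b$ for some $S\subseteq A$ with $|S|\le L$. Elements of $\mathfrak b$ are denominators, and so are multiples of denominators.

Put $\mathfrak c_{L+1}=0$. For $l=L,\dots,1$, let $\mathfrak c_l$ be the linear span of the denominators modulo $\mathfrak c_{l+1}$ that lie in $\mathfrak m$. This gives a chain of ideals $\mathfrak c_1\supseteq\dots\supseteq\mathfrak c_{L+1}$.

**LEMMA 2.** $\mathfrak c_1=\mathfrak m$.

PROOF. Suppose not. For $l\le L$, no denominator modulo $\mathfrak c_{l+1}$ is a unit, since otherwise every element would be a denominator. So all of them lie in $\mathfrak c_l$.

We construct, for $l=1,\dots,L+1$, a set $S$ of at most $l-1$ elements such that the image of $\mathbb K[S]$ in $A/\mathfrak c_l$ has dimension at least $2^{l-1}$. The last case contradicts $2^L>R$. For $l=1$, take $S=\emptyset$.

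Given $S$ for $l\le L$, work in $A'=A/\mathfrak c_{l+1}$ and let $V$ be the image of $\mathbb K[S]$. For $a\in A$, let $M_a:V\to A'/V$ be multiplication by $a$. Choose $a$ so that $M_a$ has maximal rank. Every $M_{a'}$ sends $\ker M_a$ into $\operatorname{im}M_a$; otherwise $M_{a+\tau a'}$ would have larger rank for all but finitely many $\tau$. This is Flanders' argument [9].

Hence $gA'\subseteq V+aV$ for every $g\in\ker M_a$. Such a $g$ is a denominator with generators $S\cup\{a\}$, so it lies in $\mathfrak c_l/\mathfrak c_{l+1}$. It follows that $\operatorname{rank}M_a\ge2^{l-1}$, and
$$\dim(V+aV)=\dim V+\operatorname{rank}M_a\ge2^l.$$
Thus $S\cup\{a\}$ works for $l+1$. □

**LEMMA 3.** *The span of the monomials of degree $n\ge1$ in finitely many elements of $A$ is spanned by those in which some exponent is at least $n/(2L)$.*

PROOF. Keep the monomials whose values are not combinations of lexicographically smaller monomials of the same degree. In each degree they form a basis, and their divisors are also kept. A kept monomial involving $2L$ elements would have at least $\binom{2L}{L}>R$ independent divisors of degree $L$, which is impossible. □

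**A Filtration.** A *profile* is a vector $n\in\mathbb N^L$. Write $s_l=n_l+\dots+n_L$ and $s_{L+1}=0$, and put
$$J(n)=\prod_{l=1}^L\mathfrak c_l^{\,n_l},\qquad\Phi(n)=\prod_{l=1}^L(s_l+1).$$
Let $\Gamma=8L^3$, $\Theta=2L\Gamma$ and $\kappa=1+1/(2\Theta)$. Define $F_r$ as the sum of the ideals $J(n)$ with $\Phi(n)\ge\kappa^r$.

We have $F_0=A$. If $J(n)\ne0$, then $s_1<R$ and so $\Phi(n)\le2^{L^2}$. Hence $F_T=0$ for $T=2\Theta L^2+1=O(L^6)$.

**PROPOSITION 1.** *Each $F_r$ is spanned by elements $\mu$ with the following property. For every $0\le d<R$ there is a congruence*
$$\mu a^d\equiv\sum_h\mu_h\,\pi_h(a)\pmod{F_{r+1}}\qquad\text{for all }a\in\mathfrak m,$$
*with $2^{O(L^3)}$ terms. Here $\mu_h\in A$ is fixed, and $\pi_h$ is a product of at most $L$ powers of linear forms, of total degree $d$.*

PROOF. It suffices to span $J(n)$ for a profile with $\Phi(n)\ge\kappa^r$.

*Choice of $\mu$.* Put $p_1=1$. While $s_{p_i}\ge\Theta$, let $l_i$ be the largest $l$ with $n_l\ge s_{p_i}/\Gamma$, and put $p_{i+1}=l_i+1$. Since $\Gamma\ge L$, the index $l_i$ exists and is at least $p_i$. This defines $l_1<\dots<l_q$ with $0\le q\le L$.

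For $i\le q+1$ put $e_i=\lfloor s_{p_i}/\Theta\rfloor$ and $M_i=s_{p_i}+1$. Thus $e_{q+1}=0$. With $\rho=2L/\Gamma=1/(4L^2)$, the maximality of $l_i$ gives
$$M_{i+1}\le Ls_{p_i}/\Gamma+1\le\rho M_i\qquad(i\le q).\tag{2}$$

Apply Lemma 3 to denominators spanning each $\mathfrak c_{l_i}$. Since $n_{l_i}/(2L)\ge e_i$, the ideal $J(n)$ is spanned by elements
$$\mu=\mu'g_1^{e_1}\cdots g_q^{e_q}.$$
Here $g_i\in\mathfrak c_{l_i}$ is a denominator modulo $\mathfrak c_{p_{i+1}}$, with generators $S_i$. The element $\mu'$ lies in the ideal of the profile obtained by lowering each $n_{l_i}$ by $e_i$. Fix such a $\mu$.

*Expansion.* Put $z_1=a$, which lies in $\mathfrak c_{p_1}$ by Lemma 2. Split successively
$$g_iz_i=w_i+z_{i+1},\qquad w_i\in\mathbb K[S_i],\quad z_{i+1}\in\mathfrak c_{p_{i+1}}.$$
By choosing the splittings on a basis, we make every $w_i$ and $z_i$ linear in $a$.

For $d=c_1\ge\dots\ge c_i\ge0$ with $c_j\le e_j$ for all $j<i$, let
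$$X(c_1,\dots,c_i)=\mu'\,z_i^{c_i}\prod_{j<i}g_j^{e_j-c_j}w_j^{c_j-c_{j+1}}\prod_{i\le j\le q}g_j^{e_j}.$$
Then $X(d)=\mu a^d$. If $i\le q$ and $c_i\le e_i$, the binomial theorem gives
$$X(c_1,\dots,c_i)=\sum_{c_{i+1}=0}^{c_i}\binom{c_i}{c_{i+1}}X(c_1,\dots,c_{i+1}).$$
Apply this rule as long as possible. Each final term is either *complete*, meaning $i=q+1$ and $c_i=0$, or *overflowing*, meaning $c_i>e_i$.

*Complete terms.* There are at most $R^L$ of them. Each is a fixed element times one power of each $w_j$.

Write $w_j=P_a(S_j)$, where $P_a$ is a polynomial of degree below $R$ in at most $L$ variables and depends linearly on $a$. Let $H_\theta$ be the Lagrange polynomials of the grid $\{1,\dots,R^2\}^{|S_j|}$. For $c<R$,
$$w_j^c=\sum_\theta P_a(\theta)^c\,H_\theta(S_j).$$
Each $P_a(\theta)$ is a linear form in $a$. The complete terms therefore give at most $R^{L+2L^2}$ summands of the required shape.

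*Overflowing terms.* We show that these lie in $F_{r+1}$. Let $c_i>e_i$. If $p_i=L+1$, then $z_i=0$ and the term vanishes, so assume $p_i\le L$.

Substitute $w_j=g_jz_j-z_{j+1}$ and expand. The term becomes a combination of products
$$\mu'\prod_{j\le q}g_j^{e_j-t_{j+1}}\prod_{j\le i}z_j^{t_j-t_{j+1}},$$
where $t_1=d$, $c_{j+1}\le t_{j+1}\le c_j$ for $j<i$, and $t_j=0$ for $j>i$. Such a product lies in $J(n')$, where $n'$ arises from $n$ by removing $t_{j+1}$ at position $l_j$ and adding $t_j-t_{j+1}$ at position $p_j$.

Put $\sigma=\max_{j\le i}\min(1,t_j/M_j)$. Since $t_i\ge e_i+1\ge M_i/\Theta$, we have $\sigma\ge1/\Theta$. Moreover,
$$t_{j+1}\le\rho\sigma M_j\qquad(j\le q+1).\tag{3}$$
This is trivial for $j\ge i$. For $j<i$ it follows from (2) if $t_{j+1}\le M_{j+1}$. Otherwise $\sigma=1$ and $t_{j+1}\le e_j\le\rho M_j$.

For $j\le q$ and $p_j\le l\le l_j$, the tail sums of $n'$ are
$$s'_l=s_l+[l=p_j](t_j-t_{j+1})-\sum_{h\ge j+2}t_h.$$
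The last sum has at most $L-1$ non-zero terms. By (3), each is at most $\rho\sigma M_{j+1}\le\rho\sigma(s_l+1)$. Using (3) once more for $t_{j+1}$,
$$s'_l+1\ge(1-L\rho\sigma)(s_l+1)+[l=p_j]\,t_j.$$
For $l\ge p_{q+1}$ nothing is removed, so the same inequality holds with $j=q+1$.

Multiply these inequalities, keeping the gain $t_j$ only at an index that attains $\sigma$:
$$\frac{\Phi(n')}{\Phi(n)}\ge(1+\sigma)(1-L\rho\sigma)^L\ge(1+\sigma)\Big(1-\frac\sigma4\Big)\ge1+\frac\sigma2\ge\kappa.$$
Hence $J(n')\subseteq F_{r+1}$. □

PROOF OF THEOREM 2. For each $r$, choose elements from Proposition 1 that form a basis of $F_r/F_{r+1}$. Together they form a basis of $A$.

In this basis, multiplication by $a$ has a matrix $D+U$, where $D$ is block diagonal and $U$ is strictly block triangular, with at most $T$ blocks. The entries of $U$ are linear forms in $a$. By Proposition 1, each entry of $D^j$ with $j<R$ is a combination of $2^{O(L^3)}$ products of at most $L$ powers of linear forms. Now
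$$(D+U)^d=\sum_{t<T}\ \sum_{j_0+\dots+j_t=d-t}D^{j_0}UD^{j_1}\cdots UD^{j_t}.$$
Since $\Lambda(a^d)$ is a fixed combination of entries of this matrix, it is a combination of $R^{O(T)}2^{O(L^3T)}=2^{O(L^9)}$ products. Each has degree $d$ and consists of at most $(L+1)T$ powers of linear forms. By (1), each is a combination of at most $R^{(L+1)T}=2^{O(L^8)}$ $d$-th powers. □

## 5. NORMAL FORM II: TRACTABILITY FORCES SMALL RANK

**THEOREM 3.** *Assume non-uniform ETH. If $\mathrm{IND}(f)$ has circuits of quasi-polynomial size, then $\mathrm{rk}_f$ is quasi-polynomial.*

Let the circuits have size $2^{\log^an}$ for an integer $a\ge1$, and put $\varepsilon=1/(4a)$. Fix a large $N$ and an $N$-setting, and let $\ell=\lceil\log N\rceil$. All thresholds and constants below are independent of the setting.

A *scale* is an integer $K$ with $\ell^{1/\varepsilon}\le K\le N$. Thus $N\le2^{K^\varepsilon}$. The *volume* of a polynomial $g$ is $\prod_i(1+\deg_{x_i}g)$. A polynomial over the Gaussian rationals is *$K$-small* if its volume and the bit lengths of its coefficients are at most $2^{K^\varepsilon}$.

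A task is *cheap* if it has circuits of size $2^{o(K)}$. These circuits may hard-wire the setting and other fixed objects. By assumption, 3-SAT with at most $K/2$ literal occurrences is not cheap.

**Evaluating Products.** The first lemma uses Saxena's duality trick [19], as in depth reduction for arithmetic circuits [12].

**LEMMA 4.** *Computing $\lambda(u_1(x_1)\cdots u_m(x_m)\,g_1\cdots g_r)$ is cheap if $r\le2K$ and each factor is given explicitly, with volume and bit lengths $2^{O(K^\varepsilon)}$.*

PROOF. The problem $\mathrm{IND}(f)$ evaluates $\lambda$ on products of affine forms whose coefficients are probability vectors. Scaling extends this to positive coefficients. Adding a large variable to every coefficient and interpolating extends it to all rationals. Treating $\sqrt{-1}$ as a further variable extends it to Gaussian rationals.

Merge the $g_j$ into $q=O(K^{1-\varepsilon})$ factors of volume and bit length at most $s=2^{O(K^{2\varepsilon})}$. By (1), their product is a combination of $2^q$ powers $P^q$, where $P$ is a sum of some of the factors. Applying (1) to monomials gives $P=\sum_{i\le qs}H_i(\xi_i)$, with linear forms $\xi_i$ and univariate $H_i$ of degree below $s$.

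Let $E$ be the Taylor polynomial of $\exp$ of degree $q$. Then $P^q/q!$ is the coefficient of $\tau^q$ in $\prod_iE(\tau H_i(\xi_i))$, which we obtain by interpolation. For fixed $\tau$, every factor here and every $u_i$ splits into affine forms over $\mathbb C$. Approximate the roots to $\mathrm{poly}(s,N)$ bits, evaluate $\lambda$, and round to the known denominator.

This takes $2^q\mathrm{poly}(s,N)$ calls on inputs of length $\mathrm{poly}(s,N)$. Each call costs $2^{O(\sqrt K)}$. □

**Encoding Satisfiability.** Take polynomials $a_1,a'_1,\dots,a_K,a'_K$. A product of $K$ members of this list is *clean* if it takes one from each pair, and *clashing* otherwise.

Given a formula, assign two indices $(o,0)$ and $(o,1)$ to each literal occurrence $o$, and an indeterminate $r_z$ to each variable $z$. Put
$$W=\prod_{e\text{ unused}}a_e\cdot\prod_z\Big(\prod_{o\text{ of }z}a_{o,0}+r_z\prod_{o\text{ of }z}a_{o,1}\Big)\cdot\prod_C\ \sum_{\sigma\models C}\ \prod_{o\text{ in }C}a'_{o,1-\sigma(o)}.$$
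Here $\sigma$ ranges over the satisfying assignments of the clause $C$, and $\sigma(o)$ is the value of the variable of $o$.

The polynomial $W$ has at most $K$ factors and expands into at most $2^K$ terms. Each satisfying assignment of the formula gives one clean product, multiplied by its own monomial in the $r_z$. All other terms are clashing.

**LEMMA 5.** *Let $K$ be a scale. Let $w$ be a monomial of degree at most $5N$ times at most $K$ $K$-small polynomials. Let $y_1,\dots,y_r$ be $K$-small monomials, with $r\le N$. If $\lambda(wy^e)\ne0$ and $|e|\le5N$, then $\lambda(wy^{e'})\ne0$ for some $e'$ of size $|e|$ and support below $K$.*

PROOF. Among the $e'$ of size $|e|$ with non-zero value, choose one of largest Euclidean norm. Suppose that $e'_1,\dots,e'_K>0$. Put $\hat y_j=\tau^{e'_j}y_j$, and build $W$ with $a_j=a'_j=\hat y_j$ and all $r_z=1$.

Every term of $\lambda\big(wW\hat y^{e'}/(\hat y_1\cdots\hat y_K)\big)$ has the form $\tau^{\langle e',e''\rangle}\lambda(wy^{e''})$ with $|e''|=|e|$. We have $e''=e'$ exactly for the clean products. For every other non-zero term, the choice of $e'$ gives $\langle e',e''\rangle<\langle e',e'\rangle$.

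The coefficient of $\tau^{\langle e',e'\rangle}$ is therefore $\lambda(wy^{e'})$ times the number of satisfying assignments. It is cheap by interpolation and Lemma 4, a contradiction. □

Let $\Omega(d,n)$ be the set of bags of support at most $d$ and size at most $n$.

**LEMMA 6.** *There is a constant $C$ for which the following is impossible. $K$ is a scale, the $a_e,a'_e$ are $K$-small, $\Omega=\Omega(d,n)$ with $d\le N$ and $n\le5N$, $\eta>0$ is a rational of bit length at most $N$, and:*

1. *every clean $P$ has $|\lambda(Px^\beta)|\ge\eta$ for some $\beta\in\Omega$;*
2. *every clashing $P$ has $|\lambda(Px^\beta)|\le\eta':=\eta N^{-C(K+d)}$ for all $\beta\in\Omega$.*

PROOF. Put $u=\sum_{\beta\in\Omega}x^\beta\prod_{i:\beta_i>0}r_{i,\beta_i}$. This is a sum of coefficients, in $\tau$ and $\tau'$, of $\prod_i\big(1+\tau\sum_{j=1}^nr_{ij}(\tau'x_i)^j\big)$. By Lemma 4, evaluating $p(r)=\lambda(uW)$ at short rationals is cheap. The polynomial $p$ is multilinear, of degree at most $D=K+d$, in $Z\le6N^2$ variables.

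If the formula is unsatisfiable, then $|p|\le|\Omega|2^K\eta'$ on $[0,1]^Z$.

If it is satisfiable, some coefficient has modulus at least $\eta-2^K\eta'\ge\eta/2$. Choose the monomial $r_S$ whose coefficient $p_S$ maximises $|p_S|(4Z)^{|S|}$. Then $|p_S|\ge(4Z)^{-D}\eta/2$. Fixing the variables outside $S$ in $[0,1]$ changes the coefficient of $r_S$ by at most $\sum_{j\ge1}4^{-j}|p_S|\le|p_S|/2$.

Draw each variable uniformly from $\{1/(4D),2/(4D),\dots,1\}$. For any $b\ne0$ and $b'$, at most one of these values $r$ has $|br+b'|<|b|/(8D)$. Substitute the variables of $S$ one at a time and track the top coefficient. With probability at least $3/4$,
$$|p|\ge\tfrac\eta4(32ZD)^{-D}.$$

Since $|\Omega|2^K(32ZD)^D=N^{O(D)}$, a large $C$ separates the two cases. Repeating the test and fixing the random bits makes satisfiability cheap. □

**Finding Relations.** Put $K_0=\ell^{1/\varepsilon}$, $b=K_0^2$, $K_1=b^{1/\varepsilon}$, $t=K_1^{20}$ and $T=2t+1$. The next lemma uses that $f$ is bounded and integer-valued.

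**LEMMA 7.** *Let $y$ be the product of $b$ distinct variables. There is a non-zero multilinear polynomial $g$ in them, with coefficients in $\{0,\pm1\}$, such that $\lambda(y^tgx^\beta)=0$ for all $|\beta|\le4N$.*

PROOF. Let the variables be $x_1,\dots,x_b$. By Lemma 5 at scale $K_1$, it suffices to treat $\beta\in\Omega(K_1,4N)$.

Let $Y$ be the set of $(T+1)$-th roots of unity. For $\zeta\in Y$ put $\phi_\zeta(x)=((1+x/\zeta)/2)^T$, so that $\|\phi_\zeta\|=1$. For $\theta\in Y^b$ put $\phi_\theta=\prod_i\phi_{\theta_i}(x_i)$.

Averaging $\zeta^j\phi_\zeta$ over $Y$ isolates the term of degree $j$. Let $\omega=\binom Tt2^{-T}=\binom T{t+1}2^{-T}\ge1/(2\sqrt T)$. Then every multilinear $g$ satisfies
$$y^tg=\omega^{-b}\,\mathbb E_{\theta\in Y^b}\big[(\theta_1\cdots\theta_b)^t\,g(\theta)\,\phi_\theta\big].\tag{4}$$

Call $\theta$ *active* if $|\lambda(\phi_\theta x^\beta)|\ge T^{-b}$ for some $\beta\in\Omega(K_1,4N)$. Two roots are *far* if their distance exceeds $\Delta=T^{-0.45}$. Two points are far if they are far in some coordinate. Let $\mathcal P$ be a maximal set of pairwise far active points.

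*Step 1: $|\mathcal P|\le2^{b/10}$.* We use the counting argument of Alon et al. [2]. A *frame* is a set of coordinates with a far pair of roots for each. A set of points *shatters* the frame if it realises every choice of one root per pair.

Put $H=3b(T+1)^2$. We claim that $H^j$ pairwise far points shatter at least $2^j$ frames. For $j=0$, take the empty frame. For $j>0$, pair off the points. At least $H^{j-1}$ pairs show the same far roots $\zeta,\zeta'$ in the same coordinate $i$. The points with $\theta_i=\zeta$ shatter $2^{j-1}$ frames, none of which uses $i$, and so do the points with $\theta_i=\zeta'$. A frame counted twice also extends by coordinate $i$. This proves the claim.

Suppose $|\mathcal P|>2^{b/10}$. Since $b=K_0^2$ and $\log H=O(\log K_0)$, the set $\mathcal P$ shatters more than $H^{K_0}$ frames. It therefore shatters one with exactly $K_0$ coordinates. For its pairs, put $a_i=\phi_{\zeta_i}(x_i)$ and $a'_i=\phi_{\zeta'_i}(x_i)$.

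Each clean product $P$ divides some active $\phi_\theta$, with a cofactor of norm 1. So $|\lambda(Px^\beta)|\ge T^{-b}$ for some $\beta\in\Omega(K_1+b,5N)$.

On the unit circle, $|\phi_\zeta(z)|=(1-|z-\zeta|^2/4)^{T/2}$. Hence $|a_ia'_i|\le e^{-T\Delta^2/32}$ there, and every clashing product has norm at most $(2T+1)e^{-K_1^2/32}$.

Round the coefficients of the $a_i,a'_i$ to $T$ bits. They become $K_0$-small, and each product changes by at most $2^{-T/2}$ in norm. Lemma 6 with $\eta=T^{-b}/2$ has $\eta'=2^{-O(K_1\ell)}$, so it gives a contradiction.

*Step 2: choosing $g$.* Consider the $2^{2^b}$ multilinear polynomials with coefficients in $\{0,1\}$. For each, list its Taylor coefficients of order at most $b/4$ at the points of $\mathcal P$. The list has at most $2^{0.1b}2^{0.82b}$ entries, each of modulus at most $2^b$.

To precision $T^{-b}$, there are $2^{O(b\log T)\,2^{0.92b}}<2^{2^b}$ possible lists. So two of the polynomials have a difference $g\ne0$ whose listed coefficients have modulus at most $T^{-b}$.

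Every active $\theta$ is within $\Delta$, in each coordinate, of a point of $\mathcal P$. Taylor expansion gives
$$|g(\theta)|\le2^bT^{-b}+4^b\Delta^{b/4}\le2\cdot4^b\Delta^{b/4}.$$
Active points form a fraction at most $2^{b/10}\Delta^b$ of $Y^b$. Splitting (4) into inactive and active points, we get for every $\beta\in\Omega(K_1,4N)$
$$|\lambda(y^tgx^\beta)|\le(2\sqrt T)^b\Big(2^bT^{-b}+2\cdot2^{b/10}4^b\,T^{-0.5625b}\Big)<1.$$
The left side is an integer, so it is zero. □

PROOF OF THEOREM 3. Put $K_2=(bt)^{1/\varepsilon}$, $h=K_2t$, $K_3=(bh)^{1/\varepsilon}$ and $k=bhK_3$. All of these are polylogarithmic in $N$. Use Lemma 1 with $n=2N$. We show that every standard bag has support below $k$. Item 1 of that lemma then gives $\mathrm{rk}_f(N)\le(1+2N^2)^k$.

Suppose a standard bag involves $k$ variables. Split them into $K_3$ groups, each consisting of $h$ blocks of $b$ variables. For block $j$, take $y_j$ and $g_j$ from Lemma 7. For group $e$, put $a_e=\prod_jg_j$ and $a'_e=\prod_jy_j$, with $j$ ranging over its blocks. These polynomials are $K_3$-small.

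We claim that $\lambda(a_ea'_ex^\beta)=0$ for $|\beta|\le3N$. Otherwise apply Lemma 5 at scale $K_2$ to $w=x^\beta a_e$, merging the $g_j$ in sets of $t$. It replaces $a'_e$ by a monomial of degree $h=K_2t$ in fewer than $K_2$ of the $y_j$, keeping the value non-zero. Some $y_j^t$ divides that monomial. The resulting polynomial is $y_j^tg_j$ times a polynomial of degree at most $4N$, which contradicts Lemma 7.

Hence every clashing product $P$ has $\lambda(Px^\beta)=0$ for all $|\beta|\le2N$. Every clean product $P$ is a non-zero multilinear integer polynomial in the $k$ variables. By Lemma 1, $|\lambda(Px^\beta)|\ge1$ for some $|\beta|\le2N$. This contradicts Lemma 6 with $\Omega(m,2N)$ and $\eta=1$. □

## 6. TRACTABLE QUERIES AND CONDITIONS

**THEOREM 4 (CLASSIFICATION).** *Let $Q$ be a join query and $f$ a condition.*

1. *If $Q$ is hierarchical and $\mathrm{len}_f$ is quasi-polynomial, then $\mathrm{PQE}(Q,f)$ is solvable in quasi-polynomial time.*
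2. *Assume non-uniform ETH. If $Q$ is hierarchical and $\mathrm{PQE}(Q,f)$ has circuits of quasi-polynomial size, then $\mathrm{len}_f$ is quasi-polynomial.*
3. *If $Q$ is not hierarchical, then $\mathrm{PQE}(Q,f)$ is #P-hard unless $f(c,\cdot)$ is constant for every $c$.*

PROOF. *Item 1.* We first build an arithmetic formula for the generating polynomial. Let $G_e$ be the generating polynomial when each answer is counted $e$ times.

- If a variable occurs in all atoms, then $G_e$ is a product over the values of that variable.
- If the query is disconnected, then $G_e=\sum_jp_jG'_{ej}$. Here $G'$ belongs to the component of $v$, and $p_j$ is the probability that the rest has $j$ answers.
- Once $v$ has been replaced by the $i$-th value, $G_e=\sum_jp_jx_i^{ej}$, where $p_j$ refers to the whole remaining query.

The $p_j$ are computable in polynomial time [18, 8]. The recursion has constant depth, so the formula has polynomial size and polynomial formal degree.

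Choose a polynomially bounded $n$ that exceeds this degree and the input length. Let $k$ be a fixed polylogarithmic bound on $\log\mathrm{rk}_f(n)$. Evaluate the formula bottom-up modulo equivalence, as Brand and Pratt do for determinants [4]. At a gate of formal degree $d$, replace the polynomial by a $d$-equivalent combination of monomials of degree at most $d$ and support at most $k$. Sums and products respect equivalence.

By Lemma 1, the replacement exists, and only bags $\beta$ of support at most $k$ need testing. So it is found by solving a linear system of size $n^{O(k)}$. The right-hand sides are the values $\lambda(Px^\beta)$ of the true polynomial $P$ at the gate, so bit lengths stay quasi-polynomial. Finally, apply $\lambda$ at the output.

*Item 2.* By Theorems 3 and 1, it suffices to reduce $\mathrm{IND}(f)$ to $\mathrm{PQE}(Q,f)$. Let the $j$-th random value equal the $i$-th value with probability $\pi_{ji}$.

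Some variable other than $v$ occurs in all atoms. For each pair $j,i$, map this variable to $j$, map $v$ to the $i$-th value, and map all other variables to a constant. Give the resulting fact of the atom containing $v$ probability $z\pi_{ji}$. Give the facts of one other atom probability $p$, and make the rest certain. The generating polynomial is
$$G=\prod_j\Big(1-p+p\prod_i\big(1+z\pi_{ji}(x_i-1)\big)\Big).$$
Interpolate $\lambda(G)$ in $p$ and $z$. The coefficients of the monomials $p^jz^j$ sum to $\lambda\big(\prod_j(1+\sum_i\pi_{ji}(x_i-1))\big)$, which is the required probability.

*Item 3.* Fix $c$, a bag $\alpha$ and a value $u$ such that $g(j)=f(\alpha+j\cdot u)$ satisfies $g(0)\ne g(1)$. There are variables $x,y\ne v$ and three atoms that contain, of these two, only $x$, both, and only $y$.

For each edge of a bipartite graph, map $x,y$ to its endpoints, $v$ to $u$, and all other variables to a constant. Give the facts of the three atoms probabilities $1/2$, $z$ and $1/2$, and make the rest certain. Add the bag $\alpha+s\cdot u$ through certain answers that use fresh constants for all variables except $v$. Connectedness excludes mixed answers.

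Let $J$ be the number of edges whose two endpoint facts are present. The probability of the condition is
$$\sum_kz^k\,(\Delta^kg)(s)\;\mathbb E\binom Jk,$$
where $\Delta$ is the forward difference. For each $k\ge1$, some $s\le2k$ has $(\Delta^kg)(s)\ne0$. Otherwise $g$ would agree on $0,\dots,3k$ with a polynomial of degree below $k$. That polynomial takes one value at least $k$ times and so is constant.

Interpolation thus yields all $\mathbb E\binom Jk$, and their alternating sum is $\Pr[J=0]$. This counts independent sets in bipartite graphs, which is #P-hard [17]. □

## 7. AGGREGATION MONOIDS

We return to the aggregates of [8]. Let $\mathrm{AGG}(B)$ be the sum of $B$ in a commutative monoid. Assume that it is computable in polynomial time and that elements have unique encodings.

A *COUNT query* names a set of values and returns the number of elements of $B$ in that set. The next theorem is an analogue, for monoids without inverses, of the reduction of turnstile streaming algorithms to linear sketches [14].

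**THEOREM 5 (COUNTING SUFFICES).** *Consider bags of size at most $N$ in all $N$-settings. The following are equivalent.*

1. *In each setting, AGG takes quasi-polynomially many values.*
2. *In each setting, $(\log N)^{O(1)}$ adaptive COUNT queries determine AGG.*
3. *The condition $[\mathrm{AGG}=c]$ has quasi-polynomial rank.*

*Under non-uniform ETH, they hold if and only if this condition can be evaluated in quasi-polynomial time on some, or equivalently every, hierarchical join query.*

PROOF. Item 2 implies item 1 by counting the sequences of answers. Item 1 implies item 3, because the row of $\alpha$ depends only on $\mathrm{AGG}(\alpha)$. Under item 3, Lemma 1 shows that every value $c$ taken by AGG is taken on a bag of no larger size and of polylogarithmic support. This gives item 1. The last sentence follows from Theorems 1 and 4.

It remains to derive item 2 from item 1. Write $\alpha\equiv\beta$ if the bags have the same size and the same aggregate. Choose a polylogarithmic $k\ge1$ such that bags of size at most $N$ fall into at most $2^k$ classes.

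Every such bag over a set $X$ of values is equivalent to a bag over $X$ of support at most $k$. Indeed, the sub-bags of the lexicographically least equivalent bag are pairwise inequivalent (cf. [7]). Put $t=4k$. We may assume $N>t$, since otherwise binary search reads the whole input.

A bag $S$ *covers* a value $v$ if $v+S\equiv\beta_v$ for some bag $\beta_v$ over the values of $S$. Enlarging $S$ preserves this. Among any $t+1$ elements, all but at most $k$ are covered by the others. By symmetry, as in Clarkson's sampling argument [5], $t$ independent uniform values from a set $U$ cover at least $3/4$ of $U$ in expectation.

*Reading at rate $j$.* We keep a known bag $H$ that is equivalent to the part of the input read so far. The unread part is always the restriction of the input to a known set of values, plus a known bag. Binary search selects its first $j$ elements with values in a given set $X$. This batch and the remainder have the same form, so we can ask COUNT queries about both.

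Suppose $H$ contains $j$ copies of a bag $S$ that covers all unread values. For a batch $\alpha$ of size at most $j$,
$$H+\alpha\equiv H-|\alpha|S+\sum_v\alpha_v\beta_v.$$
The last sum takes one COUNT query for each value of $S$ and each bit of the entries of the $\beta_v$. We then add to $H$ any bag $\gamma$ over $X$ with $H+\g\equiv H+\alpha$, where $\g=\gamma$ and $|\gamma|=|\alpha|$. The copies of $S$ stay in $H$, so the step can be repeated. Rate 1 is always available by binary search.

*Requests.* A request for $X$ reads $2jk$ elements with values in $X$, in $2k$ batches. We replace the bags added to $H$ by one equivalent bag over $X$ of support at most $k$. It contains $2j$ copies of some $u\in X$, and we say that $u$ is *acquired*. If fewer than $2jk$ such elements remain, we read them all, and the values in $X$ are *exhausted*.

*Doubling the rate.* Let $S'$ be the bag of values acquired at rate $j$, so that $H$ contains $2j$ copies of $S'$. Let $U$ be the set of values that are neither exhausted nor covered by $S'$. We shrink $U$ by repeated attempts, holding $U$ fixed during each.

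For a tuple $\bar u$ of at most $t$ values, let $\psi(\bar u)$ be the expected fraction of $U$ covered after completing $\bar u$ to length $t$ with uniform values from $U$. An attempt starts with the empty tuple, for which $\psi\ge3/4$. It requests
$$X=\{u\in U:\psi(\bar u,u)\ge\psi(\bar u)-1/(4t)\}.$$
Since $\psi(\bar u)$ is the average of the $\psi(\bar u,u)\le1$, we have $|X|\ge|U|/(4t+1)$. If $X$ is exhausted, the attempt ends. Otherwise we append the acquired value to $\bar u$ and continue. After $t$ acquisitions, $\bar u$ covers half of $U$.

Each attempt therefore removes at least a fraction $1/(4t+1)$ of $U$. After $O(t\log N)$ attempts, $U$ is empty and $|S'|=O(t^2\log N)$. We can then read at rate $2j$ using $S'$.

After $O(\log N)$ doublings, we read the rest of the input in one batch, and $\mathrm{AGG}(H)$ is the answer. The number of COUNT queries is polynomial in $k$ and $\log N$. □

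The queries on one branch of this procedure combine, in base $N+1$, into a single SUM with quasi-polynomially bounded weights. So for every monoid satisfying Theorem 5, and in every setting, the event $[\mathrm{AGG}\,\theta\,c]$ is a disjoint union of quasi-polynomially many events $[\sum_{v\in B}w(v)=s]$. In this sense, the bounded SUM aggregation of [8, Proposition 3] is complete for the tractable monoids.
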